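\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\St}{St}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\0{\boldsymbol{0}}
\def\bc{\boldsymbol{c}}
\def\bu{\boldsymbol{u}}
\def\g{\boldsymbol{g}}
\def\h{\boldsymbol{h}}
\def\s{\boldsymbol{s}}
\def\w{\boldsymbol{w}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
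\def\gam{\boldsymbol{\gamma}}
\def\bxi{\boldsymbol{\xi}}
\def\up{\mathtt{up}}
\def\down{\mathtt{down}}
\def\stat{\mathtt{stat}}
\def\halve{\mathtt{halve}}

\title{Near-Optimal Accuracy at Polynomial Cost for Byzantine-Resilient Optimization on Every Robust Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents seeks to minimize an average of local cost functions, while up to $F$ neighbors of each regular agent are Byzantine. For convex functions of one variable, $(2F+1)$-robustness lets the regular agents agree on a minimizer of a weighted average of their functions. In $d$ dimensions, known methods for general robust networks either need robustness of order $dF$, or only confine the states to a region that does not shrink as the robustness grows. We determine, up to logarithmic factors, how much accuracy a given robustness buys in high dimension. Let $\zeta$ bound the differences between local gradients. On every $r$-robust directed network with at most $N$ agents and $r\ge 2F+1$, our algorithm reaches consensus at a point where a weighted average of the regular gradients has norm $\tilde O(\zeta F/r)$, and no weight exceeds $\tilde O(1/r)$. The hidden factors are polylogarithmic in $N$ and independent of $d$. The agents do not know the topology, and the cost is polynomial in $N$ and $d$. In high dimension, both bounds are optimal up to the hidden factors, even among algorithms that know the topology and have unlimited resources. For vector consensus, the same method ends within $O((F/r)\sqrt{\log N})$ diameters of the convex hull of the regular inputs, and we show that a dependence on $N$ is unavoidable at this rate.
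\end{abstract}

\section{Introduction}

In distributed optimization, agents exchange messages with their neighbors in order to minimize the average of their local cost functions \cite{nedic}. A Byzantine agent may send arbitrary and conflicting messages, and in its presence the exact minimizer cannot be recovered. For convex functions of one variable there is a good substitute: the regular agents can agree on a minimizer of a \emph{weighted} average of their own functions \cite{suvaidya,sundaram}. If each regular agent has at most $F$ Byzantine neighbors, this is possible on every $(2F+1)$-robust network \cite{sundaram}, where robustness is the measure of redundancy introduced in \cite{leblanc}.

Kuwaranancharoen, Xin and Sundaram \cite{kxs} gave scalable algorithms for convex functions of $d$ variables. Their states converge to a ball containing the true minimizer, and \cite{ks} gives geometric rates under strong convexity. The radius of the ball can be of order $\sqrt d$ times the spread of the local minimizers, and it does not decrease when the network is made more robust. Consensus is guaranteed in \cite{kxs} only on $((2d+1)F+1)$-robust networks. That paper asks for a weaker condition that still gives consensus in high dimension, and asks how small a convergence region can be.

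The literature on vector consensus meets the same obstacle. Agreement inside the convex hull of the regular inputs requires redundancy of order $dF$ \cite{mendes,vaidya}, so faster centerpoint algorithms \cite{dutta} do not remove it. With less redundancy, one can run consensus on blocks of coordinates \cite{abbas}, but the resulting distance from the hull can grow with $d$. The relaxed guarantees of \cite{xiang,milentijevic} are for complete networks. In decentralized learning, \cite{bridge} assumes identically distributed data, while \cite{he,wu,gaucher} treat heterogeneous functions under spectral conditions, which can fail on highly robust networks (Section~\ref{sec:tradeoff}). This leaves a basic design question. \emph{If a network is $r$-robust and $r$ is far below $dF$, what accuracy can the regular agents reach, and can they reach it efficiently?}

We answer this question up to logarithmic factors. Suppose the local gradients differ by at most $\zeta$. First, on every $r$-robust directed network with at most $N$ agents and $r\ge2F+1$, our algorithm reaches consensus at a point $\x[\infty]$ with
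\[
 \Big\|\sum_{i\text{ regular}}\lambda_i\nabla f_i(\x[\infty])\Big\|
 =O\Big(\zeta\,\frac Fr\,\log^{3/2}N\,\log\frac rF\Big),
 \qquad
 \max_i\lambda_i=O\Big(\frac1r\log N\log\frac rF\Big),
\]
for some probability vector $\lambda$ (Theorem~\ref{thm:main}). The algorithm does not use the topology and has polynomial cost. The theorem covers smooth nonconvex functions and, after smoothing, the nonsmooth convex functions of \cite{kxs}. Second, for vector consensus with inputs of diameter $D$, we reach distance $O(D(F/r)\sqrt{\log N})$ from the convex hull (Theorem~\ref{thm:consensus}). Third, no algorithm can improve the orders $F/r$ and $1/r$, or remove the dependence on $N$ from the error bounds (Section~\ref{sec:limit}). To our knowledge, no earlier method has an error that tends to zero with $F/r$, up to logarithmic factors, uniformly over robust networks and dimensions.

The proof has three parts.
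\begin{enumerate}
\item Every robust network has its own \emph{order statistics}, and the agents can compute them up to a shift of $F$ ranks. The adversary can therefore move an average of about $r/F$ of them by only $O(F/r)$ of the range, however slowly the network mixes.
\item Applying this scalar rule along Gaussian directions gives a vector close to a convex combination of the regular inputs.
\item Every robust network has a fixed probability vector $\pi$ whose quantiles are controlled by the order statistics. The agents never learn $\pi$, but they can find descent directions for $\sum_i\pi_if_i$. This prevents the adversary from driving the states in cycles.
\end{enumerate}

Several tools are borrowed. The threshold rule in our floods comes from certified propagation \cite{koo}, and our agreement step is a Byzantine version of the amortized midpoint rule \cite{charron}. On complete networks, averaging every $F$-th order statistic goes back to Dolev et al.\ \cite{dolev}. Averaging a one-dimensional statistic over directions is the idea behind the Steiner point and the projection median \cite{dk}, which is known to be a weighted average of the data \cite{dls}. We obtain $\pi$ from Chv\'atal's analysis of greedy set cover \cite{chvatal}. Our search direction adapts multicriteria steepest descent \cite{fliege}, and is computed by a Frank--Wolfe iteration analyzed in the manner of \cite{abernethy}.

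Section~\ref{sec:notation} sets up the problem and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:results} contains the guarantees. Section~\ref{sec:discussion} gives the lower bounds and the costs, and Section~\ref{sec:conclusion} concludes. Three proofs are deferred to the appendices.

\section{Mathematical Notation and Problem Formulation}\label{sec:notation}

\subsection{Linear Algebra}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $x^{(l)}$ for the $l$-th entry of $\x$. If $\Gamma$ has full column rank, then $\Gamma^\dagger=(\Gamma^T\Gamma)^{-1}\Gamma^T$. For a finite family of numbers $u=(u_i)$, let $\osc(u)=\max_iu_i-\min_iu_i$. For a family of vectors $\g=(\g_i)$, let $\diam(\g)=\max_{i,j}\|\g_i-\g_j\|$, and let $\langle\g,\gam\rangle$ be the family $(\langle\g_i,\gam\rangle)$. For a probability vector $\lambda$, we write $\g_\lambda=\sum_i\lambda_i\g_i$, and likewise for numbers and functions. The notation $\tilde O$ hides powers of $\log N$.

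\subsection{Graph Theory}
The network is a directed graph $\cG=(\cV,\mathcal E)$ without loops, with $2\le|\cV|\le N$. In each synchronous round, agent $i$ receives a message from each member of its in-neighbor set $\mathcal N_i^{\rm in}$.

\begin{definition}[\cite{leblanc}]
A set $U\subseteq\cV$ is \emph{$r$-reachable} if some $i\in U$ has $|\mathcal N_i^{\rm in}\setminus U|\ge r$. The graph is \emph{$r$-robust} if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.
\end{definition}

For $r\ge2$, the pair $\{i\}$, $\cV\setminus\{i\}$ shows that every node has at least $r$ in-neighbors.

\subsection{Adversarial Behavior}
An unknown set $\cA\subsetneq\cV$ of agents is Byzantine, and the agents in $\cR=\cV\setminus\cA$ are regular. Byzantine agents know the graph, all functions, all states and all parameters of the algorithm. They may collude and send different messages to different neighbors.

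\begin{definition}
The set $\cA$ is \emph{$F$-local} if $|\mathcal N_i^{\rm in}\cap\cA|\le F$ for every $i\in\cR$.
\end{definition}

From now on, families and probability vectors are indexed by $\cR$.

\subsection{Problem Formulation}
Agent $i$ holds a function $f_i:\R^d\to\R$ and a state $\x_i[k]$. The agents know $F$, $r$ and the upper bound $N$, but neither $\cG$ nor $\cA$. We want the regular states to converge to a common point $\x[\infty]$ for which
\begin{equation}\label{eq:goal}
 \|\nabla f_\lambda(\x[\infty])\|\quad\text{and}\quad\max_{i\in\cR}\lambda_i
\end{equation}
are both small, for some probability vector $\lambda$ on $\cR$. For convex functions, the first quantity vanishes exactly when $\x[\infty]$ minimizes $f_\lambda$. The second ensures that many regular agents contribute. Proposition~\ref{prop:cap} will show that one cannot insist on uniform weights. Vector consensus with inputs $\bc_i$ is the case $f_i(\x)=\frac12\|\x-\bc_i\|^2$, in which the first quantity is $\|\x[\infty]-\bc_\lambda\|$.

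\section{Resilient Distributed Optimization Algorithms}\label{sec:alg}

Let $F\ge1$ and $r\ge2F+1$, so that $N\ge r+1\ge4$. Set
\begin{equation}\label{eq:q}
 q=\Big\lfloor\frac{r-1}{F}\Big\rfloor-1\ge1,\qquad \sigma=\sqrt{\ln N}\ge1,\qquad H=1+\ln N .
\end{equation}
Then $(q+1)F+1\le r\le(q+2)F\le3qF$.

\subsection{Scalar Routines}
In the following routines, each agent starts with a value $u_i\in[-\infty,\infty)$. In every round of a flood, it sends its current value to its out-neighbors. A missing or malformed message is read as $0$.
\begin{itemize}
\item $\up_j(u)$, for $1\le j\le q$, is a flood of $N$ rounds. In each round, an agent takes the maximum of its own value and the $(jF+1)$-th largest value received.
\item $\down(u)$ is a flood of $N$ rounds. In each round, an agent takes the minimum of its own value and the $(F+1)$-th smallest value received.
\item $\stat_j(u)=\down(\up_j(u))$.
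\item $\halve(u)=\frac12\big(\up_1(u)+\down(u)\big)$, for finite inputs. We write $\halve^S$ for $S$ successive applications.
\end{itemize}
Each routine returns one value per agent, which may depend on the Byzantine messages. On vector inputs, the routines act on each coordinate separately.

\subsection{Proposed Algorithms}
Both algorithms use a fixed public matrix $\Gamma\in\R^{m\times d}$ with rows $\gam_1^T,\dots,\gam_m^T$. It is chosen once, at design time, as in Proposition~\ref{prop:frame}. Given $\Gamma$, the algorithms are deterministic.

\begin{algorithm}[ht]
\caption{Order-Statistic Consensus, at agent $i$ with input $\g_i\in\R^d$}\label{alg:cons}
\begin{algorithmic}[1]
\State $\bu_i\gets\Gamma\g_i$
\State $\y_i\gets\frac1q\sum_{j=1}^q\stat_j(\bu)_i$
\For{$k=0,1,2,\dots$}
\State $\z_i[k]\gets\Gamma^\dagger\y_i$, and then $\y_i\gets\halve(\y)_i$
\EndFor
\end{algorithmic}
\end{algorithm}

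For optimization, let $B$ be the largest integer with $2^B-1\le\max\{1,q/H\}$. With $\beta$ and $\zeta$ as in Assumption~\ref{asm:fun} below, set
\begin{equation}\label{eq:param}
\begin{gathered}
 p=2^B-1,\qquad \mathcal L=\{1,2,4,\dots,2^{B-1}\},\qquad T=16p^2B,\qquad \eta=\frac1{16\beta},\\
 \delta=\frac{26\sigma B}{p}\,\zeta,\qquad \kappa=\frac{B}{pF},\qquad
 S_k=\big\lceil\log_2\big(16N\sqrt d\,(k+1)^2\big)\big\rceil .
\end{gathered}
\end{equation}
We have $\sum_{b\in\mathcal L}b=p$ and $1\le B\le p\le q$. Also $p\ge q/(3H)$ and $B\le\log_2(r/F)$, so
\begin{equation}\label{eq:sizes}
 \delta\le\zeta\cdot\min\Big\{26\sigma,\ 234\,\frac Fr\,\sigma H\log_2\frac rF\Big\},\qquad
 \kappa\le\frac{9H}{r}\log_2\frac rF,\qquad 2\zeta\le\frac{p\delta}{13}.
\end{equation}

\begin{algorithm}[ht]
\caption{Order-Statistic Descent, at agent $i$}\label{alg:opt}
\begin{algorithmic}[1]
\State $\x_i[0]\gets\0$
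\For{$k=0,1,2,\dots$}
\State $\g_i\gets\nabla f_i(\x_i[k])$ and $\w_{i,0}\gets\0$
\For{$t=0,1,\dots,T$}
\State $a_i\gets-\langle\w_{i,t},\g_i\rangle$ \Comment{Step I: selection}
\State $\bu_i^1\gets\Gamma\g_i$
\State for $b\in\mathcal L\setminus\{1\}$: $\bu_i^b\gets\Gamma\g_i$ if $a_i\ge\stat_{b+1}(a)_i$, and $\bu_i^b\gets(-\infty,\dots,-\infty)$ otherwise
\State $\y_i\gets\frac1p\sum_{b\in\mathcal L}\sum_{j=1}^b\stat_j(\bu^b)_i$
\State $\z_{i,t}\gets\Gamma^\dagger\,\halve^{S_k}(\y)_i$
\State $\w_{i,t+1}\gets(t\,\w_{i,t}+\z_{i,t})/(t+1)$ \Comment{Step II: direction}
\EndFor
\State $\bar\w_i\gets\frac1T\sum_{t=1}^T\w_{i,t}$
\State $\s_i\gets(1-7\delta/\|\bar\w_i\|)\bar\w_i$ if $\|\bar\w_i\|>7\delta$, and $\s_i\gets\0$ otherwise \Comment{Step III: update}
\State $\x_i[k+1]\gets\halve^{S_k}(\x[k]-\eta\s)_i$
\EndFor
\end{algorithmic}
\end{algorithm}

The steps of Algorithm~\ref{alg:opt} have the following roles.
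\begin{itemize}
\item \textbf{Lines 5--7:} The score $a_i$ is the rate at which $f_i$ would increase along the trial direction $-\w_{i,t}$. At each level $b\ge2$, only agents with high scores submit their gradients. All agents still take part in every flood.
\item \textbf{Lines 8--9:} The submitted gradients are combined as in Algorithm~\ref{alg:cons}. Level $b$ has error proportional to $1/b$ and receives weight $b/p$.
\item \textbf{Lines 10--12:} The trial direction is corrected in favor of the agents it served worst.
\item \textbf{Lines 13--14:} The agents take a step only if the direction is longer than the error threshold, and then reduce their disagreement.
\end{itemize}

\subsection{Example of the Scalar Routines}
Take the complete graph on nine nodes with one Byzantine agent, so that $F=1$, $r=5$ and $q=3$. Let the regular values be $9,9,0,0,0,0,0,0$. Then $\stat_1$ always returns $9$ and $\stat_3$ always returns $0$. The Byzantine agent can make $\stat_2$ return any $c\in[0,9]$ by always sending $c$. It thus controls one statistic completely, but the average of the three stays in $[3,6]$, an interval whose length is $1/q$ of the range. We will see that the same bound holds on every robust network.

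\section{Assumptions and Main Results}\label{sec:results}

\subsection{Assumptions}

\begin{assumption}\label{asm:net}
The graph $\cG$ is $r$-robust with $r\ge2F+1$, and $\cA$ is $F$-local.
\end{assumption}

\begin{assumption}\label{asm:fun}
Each regular function $f_i$ is bounded below and has a $\beta$-Lipschitz gradient. Moreover, $\|\nabla f_i(\x)-\nabla f_j(\x)\|\le\zeta$ for all $\x\in\R^d$ and $i,j\in\cR$. The agents know the positive numbers $\beta$ and $\zeta$.
\end{assumption}

Assumption~\ref{asm:net} is in force throughout this section. If the gradients are bounded by $L$, one can take $\zeta=2L$. Corollary~\ref{cor:convex} removes smoothness for convex functions.

\subsection{Analysis of the Scalar Routines}

\begin{definition}
For an integer $\tau\ge0$, a set $U\subseteq\cR$ is \emph{$\tau$-closed} if each of its members has at most $\tau$ in-neighbors in $\cR\setminus U$. The \emph{network order statistics} of $u\in[-\infty,\infty)^{\cR}$ are
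\[
 Q_\tau(u)=\min\Big\{\max_{i\in U}u_i:\ U\text{ is nonempty and $\tau$-closed}\Big\}.
\]
\end{definition}

The set $\cR$ is $0$-closed. Thus $Q_\tau(u)$ is well defined, is one of the entries of $u$, and is nonincreasing in $\tau$. On a complete graph it is the $(\tau+1)$-th largest regular value, for $\tau<|\cR|$.

\begin{lemma}\label{lem:closed}
\textup{(a)} The intersection of a $\tau$-closed set and a $\tau'$-closed set is $(\tau+\tau')$-closed. \textup{(b)} Any two nonempty $qF$-closed sets intersect. \textup{(c)} No singleton is $qF$-closed.
\end{lemma}

\begin{proof}
A neighbor outside the intersection is outside one of the two sets, which gives (a). A member of a $qF$-closed set has at most $qF+F<r$ in-neighbors outside the set, counting Byzantine ones. Such a set is therefore not $r$-reachable. This gives (b), and also (c) because all in-degrees are at least $r$.
\end{proof}

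\begin{proposition}\label{prop:scalar}
The following hold for all Byzantine behaviors.
\begin{enumerate}
\item[\textup{(a)}] For $1\le j\le q$ and $i\in\cR$, we have $Q_{jF}(u)\le\stat_j(u)_i\le Q_{(j-1)F}(u)$.
\item[\textup{(b)}] For finite $u$, the regular outputs of $\halve(u)$ lie in $[\min u,\max u]$ and have oscillation at most $\osc(u)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider $\up_j(u)$, during which values never decrease. Let $W$ be the set of regular agents whose current value is below $Q_{jF}(u)$. Their inputs are also below $Q_{jF}(u)$, so if $W$ is nonempty, it is not $jF$-closed. Some member then has at least $jF+1$ regular in-neighbors outside $W$, and it leaves $W$ in the next round. After $N$ rounds, therefore,
\begin{equation}\label{eq:up1}
 \up_j(u)_i\ge Q_{jF}(u)\qquad\text{for all }i\in\cR.
\end{equation}
Now let $U$ be nonempty and $(j-1)F$-closed. As long as all values on $U$ are at most $\max_Uu$, each member of $U$ receives at most $(j-1)F+F$ larger values. By induction on the rounds,
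\begin{equation}\label{eq:up2}
 \max_{i\in U}\up_j(u)_i\le\max_{i\in U}u_i .
\end{equation}

Next consider $\down(u)$, during which values never increase. By induction, an agent receives at most $F$ values below $\min u$, so no regular value falls below $\min u$. Let $U$ attain $Q_{qF}(u)$, and let $W$ be the set of regular agents whose current value exceeds $Q_{qF}(u)$. Since $W\cap U=\emptyset$, Lemma~\ref{lem:closed}(b) shows that a nonempty $W$ is not $qF$-closed. Some member has at least $F+1$ regular in-neighbors outside $W$, and it leaves $W$. Hence
\begin{equation}\label{eq:down}
 \min u\le\down(u)_i\le Q_{qF}(u)\qquad\text{for all }i\in\cR.
\end{equation}

For (a), apply \eqref{eq:down} to $u'=\up_j(u)$. We have $\min u'\ge Q_{jF}(u)$ by \eqref{eq:up1}, and $Q_{qF}(u')\le Q_{(j-1)F}(u')\le Q_{(j-1)F}(u)$ by \eqref{eq:up2}. For (b), let $c=Q_F(u)$. The outputs of $\up_1$ lie in $[c,\max u]$, by \eqref{eq:up1} and by \eqref{eq:up2} with $U=\cR$. Those of $\down$ lie in $[\min u,c]$. Their averages lie in $[\frac12(\min u+c),\frac12(c+\max u)]$.
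\end{proof}

For $O\subseteq\cR$, let $u^O$ equal $u$ on $O$ and $-\infty$ elsewhere. Call a pair $(O,b)$ \emph{admissible} if $b\in\{1,\dots,q\}$ and $O$ meets every nonempty $bF$-closed set. For example, $(\cR,b)$ is admissible for every such $b$. For an admissible pair and $u\in\R^{\cR}$, the numbers $Q_0(u^O),\dots,Q_{bF}(u^O)$ are finite, and we define
\[
 \Phi_{O,b}(u)=\frac1{bF}\sum_{\tau=0}^{bF-1}Q_\tau(u^O).
\]
This function is $1$-Lipschitz in the maximum norm and positively homogeneous, and it commutes with adding a constant to all entries.

\begin{lemma}\label{lem:influence}
Let $(O,b)$ be admissible and $u\in\R^{\cR}$. There is an interval of length at most $\osc(u)/b$ that contains $\Phi_{O,b}(u)$ and all the numbers $\frac1b\sum_{j=1}^b\stat_j(u^O)_i$, $i\in\cR$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:scalar}(a) and the monotonicity of $Q_\tau$, these numbers lie between $\frac1b\sum_{j=1}^bQ_{jF}(u^O)$ and $\frac1b\sum_{j=1}^bQ_{(j-1)F}(u^O)$. The difference telescopes to $(Q_0(u^O)-Q_{bF}(u^O))/b\le\osc(u)/b$.
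\end{proof}

\subsection{Convergence to Consensus Near the Convex Hull}

For a family $\g$ of vectors in $\R^d$ and an admissible pair $(O,b)$, define
\[
 \St_{O,b}(\g)=\E\big[\gam\,\Phi_{O,b}(\langle\g,\gam\rangle)\big],
\]
where $\gam$ is a standard Gaussian vector in $\R^d$.

\begin{lemma}\label{lem:stein}
We have $\St_{O,b}(\g)=\g_\lambda$ for a probability vector $\lambda$ that is supported on $O$ and satisfies $\max_i\lambda_i\le1/(bF)$.
\end{lemma}

\begin{proof}
Suppose $u$ has distinct entries, and let $\tau<bF$. Let $U$ attain $Q_\tau(u^O)=u_i$, where $i\in U\cap O$. The set $U\setminus\{i\}$ is $(\tau+1)$-closed, and it is nonempty by Lemma~\ref{lem:closed}(c). Hence $Q_{\tau+1}(u^O)<Q_\tau(u^O)$. So $\Phi_{O,b}(u)$ is the mean of $bF$ different entries with indices in $O$, and these indices depend only on the ordering of $u$.

If the vectors $\g_i$ are distinct, then $\langle\g,\gam\rangle$ has distinct entries for almost every $\gam$. At such a point, the gradient of $\psi(\gam)=\Phi_{O,b}(\langle\g,\gam\rangle)$ is the mean of $bF$ different vectors $\g_i$ with $i\in O$. Since $\psi$ is Lipschitz, Gaussian integration by parts gives $\E[\gam\psi(\gam)]=\E[\nabla\psi(\gam)]$, which proves the claim. The general case follows by perturbing the $\g_i$, because $\St_{O,b}$ is continuous and the allowed vectors $\lambda$ form a compact set.
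\end{proof}

The matrix $\Gamma$ replaces this expectation by a finite sum.

\begin{definition}
Given $N,r,F,d$, the matrix $\Gamma$ is \emph{good} if the following hold for all $\cG$ and $\cA$ satisfying Assumption~\ref{asm:net}, all admissible pairs $(O,b)$, and all families $\g$:
\begin{itemize}
\item[(G1)] $\Gamma$ has full column rank and $\|\Gamma^\dagger\|\le2/\sqrt m$;
\item[(G2)] $\big(\sum_{l=1}^m\osc(\langle\g,\gam_l\rangle)^2\big)^{1/2}\le6\sigma\sqrt m\,\diam(\g)$;
\item[(G3)] $\big\|\Gamma^\dagger\big(\Phi_{O,b}(\langle\g,\gam_l\rangle)\big)_{l=1}^m-\St_{O,b}(\g)\big\|\le\sigma\diam(\g)/q$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:frame}
There is an absolute constant $C_0$ such that, for $m=\lceil C_0q^2N(N+d\ln(2qd))\rceil$, an $m\times d$ matrix with independent standard Gaussian entries is good with probability at least $1-2^{-N}$.
\end{proposition}

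The proof is in Appendix~\ref{app:frame}. One good matrix serves for all networks and all inputs. It may therefore be known to the adversary, and it may be reused on gradients that the adversary has influenced.

\begin{theorem}[Consensus]\label{thm:consensus}
Suppose Assumption~\ref{asm:net} holds and $\Gamma$ is good. Let the regular agents run Algorithm~\ref{alg:cons} with inputs of diameter $D$. There is a probability vector $\lambda$ with $\max_i\lambda_i\le3/r$, depending only on the regular inputs and the subgraph induced by $\cR$, such that for all $i\in\cR$ and $k\ge0$,
\[
 \|\z_i[k]-\g_\lambda\|\le\frac{13\sigma D}{q}\le39\,D\,\frac Fr\sqrt{\ln N}.
\]
The regular states converge to a common limit $\z[\infty]$, and $\|\z_i[k]-\z[\infty]\|\le12\cdot2^{-k}\sigma D/q$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:influence} with $(O,b)=(\cR,q)$. After Line~2, the numbers $y_i^{(l)}$ and $\Phi_{\cR,q}(\langle\g,\gam_l\rangle)$ lie in one interval of length at most $\osc(\langle\g,\gam_l\rangle)/q$. By Proposition~\ref{prop:scalar}(b), the later ranges of the $y_i^{(l)}$ are nested, and their lengths shrink by a factor of at least two in each iteration. By (G1) and (G2), this gives the stated convergence, and it places $\z_i[k]$ within $12\sigma D/q$ of $\Gamma^\dagger(\Phi_{\cR,q}(\langle\g,\gam_l\rangle))_{l}$. Now use (G3), Lemma~\ref{lem:stein} and $r\le3qF$.
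\end{proof}

Since $\lambda$ does not depend on the Byzantine messages, any two attacks by the same set $\cA$ give limits within $26\sigma D/q$ of each other.

\subsection{The Region to Which the States Converge}

Let $\Lambda$ be the set of probability vectors on $\cR$ with all entries at most $\kappa$. Define
\[
 \res(\x)=\min_{\lambda\in\Lambda}\|\nabla f_\lambda(\x)\|,\qquad
 \Delta=\max_{i\in\cR}\big(f_i(\0)-\inf f_i\big).
\]
Recall from \eqref{eq:sizes} that $\delta=\tilde O(\zeta F/r)$ and $\kappa=\tilde O(1/r)$, with no dependence on $d$. The following is our main result.

\begin{theorem}[Convergence]\label{thm:main}
Suppose Assumptions~\ref{asm:net} and~\ref{asm:fun} hold and $\Gamma$ is good. If the regular agents run Algorithm~\ref{alg:opt}, then the following hold for every Byzantine behavior.
\begin{enumerate}
\item[\textup{(a)}] For all $i,j\in\cR$ and $k\ge0$, we have $\|\x_i[k]-\x_j[k]\|\le\delta/(256\beta N(k+1)^2)$.
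\item[\textup{(b)}] The regular states converge to a common point $\x[\infty]$, and $\res(\x[\infty])\le8\delta$.
\item[\textup{(c)}] For each $i\in\cR$, the bound $\res(\x_i[k])\le10\delta$ holds at all but at most $32\beta\Delta/\delta^2+2$ iterations $k$.
\end{enumerate}
\end{theorem}

If the functions are also $\mu$-strongly convex, then (b) places $\x[\infty]$ within $8\delta/\mu$ of the minimizer of some $f_\lambda$ with $\lambda\in\Lambda$. The next corollary covers the function class of \cite{kxs}.

\begin{corollary}\label{cor:convex}
Suppose Assumption~\ref{asm:net} holds, $\Gamma$ is good, and the regular functions are convex with subgradients bounded by $L>0$. Fix $R_0>0$ and define $\delta$ using $\zeta=2L$. Run Algorithm~\ref{alg:opt} on
\[
 h_i(\x)=\min_{\y}\Big\{f_i(\y)+\frac{\|\x-\y\|^2}{2\nu}\Big\}+\frac\rho2\|\x\|^2,
 \qquad \nu=\frac{2\delta R_0}{L^2},\quad\rho=\frac{8\delta}{R_0},
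\]
with $\beta=1/\nu+\rho$. Then the regular states converge to a common point $\x[\infty]$, and for some $\lambda\in\Lambda$,
\[
 f_\lambda(\x[\infty])-\min_{\|\y\|\le R_0}f_\lambda(\y)\le12\,\delta R_0=\tilde O\Big(LR_0\frac Fr\Big).
\]
Each regular agent's iterates satisfy the same bound, with $\lambda$ depending on the iterate, at all but at most $(r/F)^4$ iterations.
\end{corollary}

\begin{proof}
The first term of $h_i$ is the Moreau envelope of $f_i$. It is convex and $L$-Lipschitz, has a $(1/\nu)$-Lipschitz gradient, and lies between $f_i-\nu L^2/2$ and $f_i$ \cite{beck}. Thus the $h_i$ are $\rho$-strongly convex and satisfy Assumption~\ref{asm:fun}, with $\Delta\le L^2/(2\rho)$. If $\|\nabla h_\lambda(\x)\|\le10\delta$ and $\|\y\|\le R_0$, then
\[
 f_\lambda(\x)\le h_\lambda(\x)+\delta R_0
 \le h_\lambda(\y)+\frac{(10\delta)^2}{2\rho}+\delta R_0
 \le f_\lambda(\y)+(4+6.25+1)\delta R_0 .
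\]
Finally, $L/\delta\le p/52$ gives $32\beta\Delta/\delta^2+2\le(L/\delta)^4+16(L/\delta)^2+2\le p^4+2\le(r/F)^4$.
\end{proof}

\subsection{Proof of the Convergence Theorem}

Applying Algorithm~\ref{alg:cons} to the gradients would give weights that change with the state, so no fixed objective would be known to decrease. We first construct a fixed objective, and then show that Algorithm~\ref{alg:opt} descends on it.

\subsubsection{Weights Determined by the Network}

\begin{proposition}\label{prop:pi}
There is a probability vector $\pi$ on $\cR$, depending only on the subgraph induced by $\cR$, such that every nonempty $\tau$-closed set $U$ satisfies
\begin{equation}\label{eq:pi}
 \pi(\cR\setminus U)\le\frac{\tau H}{qF}.
\end{equation}
If $p>1$, then for every $a\in\R^{\cR}$,
\begin{equation}\label{eq:dom}
 a_\pi\le\frac1p\sum_{j=0}^{p-1}Q_{jF}(a).
\end{equation}
\end{proposition}

\begin{proof}
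Consider the problem of covering $\cR$, where for each $\tau$ and each nonempty $\tau$-closed set $U$, the set $\cR\setminus U$ is available at cost $\tau$. Covers exist, since each $\cR\setminus\{i\}$ is nonempty and $1$-closed. Every cover costs more than $qF$. Otherwise, list its closed sets as $U_1,U_2,\dots$, and take the first $t$ with $U_1\cap\dots\cap U_t=\emptyset$. By Lemma~\ref{lem:closed}(a), the sets $U_1\cap\dots\cap U_{t-1}$ and $U_t$ are disjoint, nonempty and $qF$-closed. This contradicts Lemma~\ref{lem:closed}(b).

Following \cite{chvatal}, build a cover by repeatedly choosing a set with the least cost per newly covered element. Charge this ratio as a price $y_i$ to each newly covered $i$. Then $\sum_iy_i>qF$. Take any available set of cost $\tau$, and list its elements in the order in which they were covered. Just before the $s$-th element from the end was covered, this set had at least $s$ uncovered elements, so that element's price is at most $\tau/s$. The prices in the set therefore sum to at most $\tau H$. Thus $\pi_i=y_i/\sum_jy_j$ satisfies \eqref{eq:pi}.

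If $p>1$, then $p\le q/H$. Applying \eqref{eq:pi} to a set attaining $Q_{jF}(a)$ gives $\pi\{i:a_i>Q_{jF}(a)\}\le j/p$. Let $J$ be uniform on $\{0,\dots,p-1\}$, and let $c\in\R$. If $\Pr(Q_{JF}(a)>c)=j/p<1$, then $Q_{jF}(a)\le c$ by monotonicity, and hence $\pi\{i:a_i>c\}\le j/p$. So $Q_{JF}(a)$ stochastically dominates $a_i$ with $i$ drawn from $\pi$. Taking expectations gives \eqref{eq:dom}.
\end{proof}

\subsubsection{Selection and Direction Step Analysis}

\begin{lemma}\label{lem:select}
Suppose Lines 6--9 of Algorithm~\ref{alg:opt} are run with a good $\Gamma$, any scores $a\in\R^{\cR}$, and vectors with $\diam(\g)\le2\zeta$. Then there is $\lambda\in\Lambda$ such that for all $i,j\in\cR$,
\[
 \|\z_{i,t}-\g_\lambda\|\le\delta,\qquad
 \|\z_{i,t}-\z_{j,t}\|\le2^{-S_k}\delta,\qquad
 a_\lambda\ge a_\pi-\frac3p\osc(a).
\]
\end{lemma}

\begin{proof}
Let $O_b$ be the set of regular agents that set $\bu_i^b=\Gamma\g_i$, so that $O_1=\cR$. For $b\in\mathcal L\setminus\{1\}$ we have $b+1\le p\le q$, and Proposition~\ref{prop:scalar}(a) gives
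\begin{equation}\label{eq:mask}
 \{i:a_i\ge Q_{bF}(a)\}\subseteq O_b\subseteq\{i:a_i\ge Q_{(b+1)F}(a)\}.
\end{equation}
The set on the left meets every nonempty $bF$-closed set. Hence all pairs $(O_b,b)$ are admissible. Let $\lambda^b$ be given by Lemma~\ref{lem:stein} for $(O_b,b)$, and put $\lambda=\sum_{b\in\mathcal L}(b/p)\lambda^b$. Then $\lambda_i\le B/(pF)$, so $\lambda\in\Lambda$.

Sum the intervals of Lemma~\ref{lem:influence} with weights $b/p$. For each $l$, the numbers $y_i^{(l)}$ and $\sum_b(b/p)\Phi_{O_b,b}(\langle\g,\gam_l\rangle)$ then lie in one interval of length at most $(B/p)\osc(\langle\g,\gam_l\rangle)$. The routine $\halve^{S_k}$ keeps the values in this interval and multiplies their oscillation by at most $2^{-S_k}$. By (G1)--(G3),
\[
 \|\z_{i,t}-\g_\lambda\|\le\frac{24\sigma B\zeta}p+\frac{2\sigma\zeta}q\le\delta,\qquad
 \|\z_{i,t}-\z_{j,t}\|\le2^{-S_k}\frac{24\sigma B\zeta}p\le2^{-S_k}\delta.
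\]

The last claim is trivial if $p=1$, so let $p\ge3$. Since $\lambda^b$ is supported on $O_b$, \eqref{eq:mask} gives $b\,a_{\lambda^b}\ge\sum_{j=b+1}^{2b}Q_{jF}(a)$ for $b\ge2$. Therefore $p\,a_\lambda\ge\min a+\sum_{j=3}^{p+1}Q_{jF}(a)$. Comparing with \eqref{eq:dom},
\[
 p(a_\pi-a_\lambda)\le Q_0(a)+Q_F(a)+Q_{2F}(a)-\min a-Q_{pF}(a)-Q_{(p+1)F}(a)\le3\osc(a).\qedhere
\]
\end{proof}

With the scores of Line~5, this lemma says that the inner product of $\z_{i,t}$ with the trial direction is at most that of the unknown vector $\g_\pi$, up to a small error. This is all that the Frank--Wolfe iteration in Lines 10--12 needs. Appendix~\ref{app:direction} proves the following consequence.

\begin{proposition}\label{prop:direction}
Suppose $\Gamma$ is good and $\diam(\g)\le2\zeta$ in iteration $k$. Then for all $i,j\in\cR$,
\[
 \min_{\lambda\in\Lambda}\|\bar\w_i-\g_\lambda\|\le\delta,\qquad
 \|\bar\w_i-\bar\w_j\|\le2^{-S_k}\delta,\qquad
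 \langle\bar\w_i,\g_\pi\rangle\ge\tfrac14\|\bar\w_i\|^2-6\delta^2 .
\]
\end{proposition}

\subsubsection{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha_k=1/(16N(k+1)^2)\le1/64$, so that $2^{-S_k}\le\alpha_k/\sqrt d$. Let $\chi_k=\diam(\x[k])$.

\emph{Disagreement.} We show by induction that
\begin{equation}\label{eq:chi}
 \chi_k\le\eta\delta\alpha_k/\sqrt d .
\end{equation}
This holds for $k=0$. If it holds for $k$, then $\beta\chi_k\le\delta\alpha_k/16\le\zeta$, because $\delta\le26\sigma\zeta$. Hence $\diam(\g)\le\zeta+\beta\chi_k\le2\zeta$, and Proposition~\ref{prop:direction} applies. The map $\bar\w_i\mapsto\s_i$ is the identity minus the projection onto a ball, so it is nonexpansive. The family $\x[k]-\eta\s$ therefore has diameter at most $2\eta\delta\alpha_k/\sqrt d$. Applying Proposition~\ref{prop:scalar}(b) in each coordinate gives $\chi_{k+1}\le2\eta\delta\alpha_k^2/\sqrt d$ and
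\begin{equation}\label{eq:drift}
 \x_i[k+1]=\x_i[k]-\eta\s_i+\bxi_i,\qquad\|\bxi_i\|\le2\eta\delta\alpha_k .
\end{equation}
Since $2\alpha_k^2\le\alpha_k/4\le\alpha_{k+1}$, this proves \eqref{eq:chi}, and hence (a).

\emph{Descent.} Fix $i\in\cR$, and write $\x,\bar\w,\s,\bxi$ for its vectors in iteration $k$. If $\s\ne\0$, then $\|\bar\w\|=\|\s\|+7\delta$, so $6\delta^2\le\|\bar\w\|^2/8$. Proposition~\ref{prop:direction} then gives
\[
 \langle\s,\g_\pi\rangle\ge\tfrac18\|\s\|\,\|\bar\w\|=\tfrac18\|\s\|^2+\tfrac78\delta\|\s\|,
\]
and this also holds if $\s=\0$. We have $\|\nabla f_\pi(\x)-\g_\pi\|\le\beta\chi_k\le\delta\alpha_k/16$. Also $\|\g_\pi\|\le\|\bar\w\|+\delta+2\zeta$, so \eqref{eq:sizes} and $N\ge\max\{4,p\}$ give $\|\nabla f_\pi(\x)\|\le\|\s\|+3N\delta$. By smoothness and \eqref{eq:drift},
\begin{align*}
 f_\pi(\x_i[k+1])-f_\pi(\x)
 &\le-\eta\langle\nabla f_\pi(\x),\s\rangle+\|\nabla f_\pi(\x)\|\,\|\bxi\|+\beta\eta^2\|\s\|^2+\beta\|\bxi\|^2\\
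 &\le\eta\Big[-\frac{\|\s\|^2}{16}-\Big(\frac78-\frac{33\alpha_k}{16}\Big)\delta\|\s\|+\Big(6N\alpha_k+\frac{\alpha_k^2}4\Big)\delta^2\Big]\\
 &\le-\frac{\eta\delta}2\|\s\|+\frac{\eta\delta^2}{2(k+1)^2}.
\end{align*}
Write $\s[k]$ for the vector $\s$ of iteration $k$. Summing, and using $f_\pi(\0)-\inf f_\pi\le\Delta$, we obtain
\begin{equation}\label{eq:length}
 \sum_{k\ge0}\|\s[k]\|\le\frac{2\Delta}{\eta\delta}+2\delta .
\end{equation}

\emph{Conclusion.} By \eqref{eq:drift} and \eqref{eq:length}, each regular trajectory has finite length, so it converges. By (a), the limits coincide. Proposition~\ref{prop:direction} also gives
\[
 \res(\x_i[k])\le\|\bar\w\|+\delta+\beta\chi_k\le\|\s[k]\|+8\delta+\delta\alpha_k/16 .
\]
Since $\res$ is continuous and $\s[k]\to\0$, this proves (b). If $\res(\x_i[k])>10\delta$, then $\|\s[k]\|>\delta$. By \eqref{eq:length}, this happens at most $2\Delta/(\eta\delta^2)+2$ times, which proves (c).
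\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Fundamental Limitations}\label{sec:limit}

The lower bounds apply to every algorithm under which the regular states converge to a common limit for every $F$-local set. The algorithm may know the graph and may use unlimited communication and computation.

\begin{theorem}\label{thm:lower}
Let $r\ge2F+1$, let $q$ be as in \eqref{eq:q}, and let $\ell\in\{1,\dots,q\}$ and $d\ge8q$. There are an $r$-robust graph with at most $F(8q)^\ell$ nodes and functions $f_i(\x)=\frac12\|\x-\bc_i\|^2$ with $\|\bc_i-\bc_j\|\le\zeta$ such that the following holds. Every algorithm has an execution, with an $F$-local Byzantine set, in which
\[
 \|\nabla f_\lambda(\x[\infty])\|=\|\x[\infty]-\bc_\lambda\|\ge\frac{\zeta\sqrt\ell}{16q}\ge\frac{\sqrt\ell}{16}\,\zeta\,\frac Fr
\]
for every probability vector $\lambda$ on $\cR$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The case $\ell=1$ is the familiar simplex obstruction (compare \cite{mendes,xiang}). It shows that the error in Theorem~\ref{thm:main} is optimal up to logarithmic factors when $d\ge8q$. Larger values of $\ell$ show that no bound $C\zeta F/r$ with an absolute constant $C$ is possible. If $N\ge(8qF)^2$ and $\ln N\le q$, one can take $\ell$ of order $\ln N/\ln(8q)$. In that range, Theorem~\ref{thm:consensus} is optimal up to a factor $O(\sqrt{\log q})$.

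The bound on the weights is also nearly optimal.

\begin{proposition}\label{prop:cap}
For every $N\ge4r$ there is an $r$-robust graph on $N$ nodes with the following property. For every algorithm, there are functions satisfying Assumption~\ref{asm:fun} with $\beta=1$ such that, with no Byzantine agents, $\|\nabla f_\lambda(\x[\infty])\|\ge\zeta/2$ whenever $\max_i\lambda_i\le1/(4r)$.
\end{proposition}

\begin{proof}
Take a complete core of $2r-1$ nodes, and let every other node receive from the whole core and send to nobody. Given two disjoint nonempty sets, either one misses the core, or one contains between $1$ and $r-1$ core nodes. That set is $r$-reachable.

Give the core the function $\frac12\|\x\|^2$, and give all other nodes $\frac12\|\x-\bc\|^2$, where $\|\bc\|=\zeta$. The limit is determined by the core, so it is the same for $\bc$ and $-\bc$. Choose the sign so that $\langle\x[\infty],\bc\rangle\le0$. If all weights are at most $1/(4r)$, then $\nabla f_\lambda(\x[\infty])=\x[\infty]-t\bc$ with $t\ge1/2$, and this vector has norm at least $\zeta/2$.
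\end{proof}

In particular, for the unweighted average $f$ of the regular functions, an error of $\zeta/2$ is unavoidable at every level of robustness. Theorem~\ref{thm:main} gives $\|\nabla f(\x[\infty])\|\le\zeta+8\delta$, which matches this up to a constant once $\delta\le\zeta$.

\subsection{Redundancy and Accuracy Trade-off}\label{sec:tradeoff}

For a gradient error of $\varepsilon\zeta$ in \eqref{eq:goal}, with $0<\varepsilon\le1$, robustness $O(F\varepsilon^{-1}\log^{5/2}N)$ suffices in every dimension. Robustness $\Omega(F/\varepsilon)$ is necessary in high dimension. At the lowest level, $r=2F+1$, Algorithm~\ref{alg:opt} still guarantees consensus, with error $O(\zeta\sqrt{\log N})$. This supplies the dimension-independent network condition sought in \cite{kxs}, with an error bound that is also independent of the dimension.

Spectral guarantees cover different networks. For example, \cite{gaucher} requires an undirected graph whose regular part has algebraic connectivity at least a constant multiple of $F$. Join nodes $i,j\in\{1,\dots,N\}$ whenever $0<|i-j|\le2r-2$. This graph is $r$-robust, since its first $2r-1$ nodes form a clique and attaching a node with at least $r$ in-neighbors preserves $r$-robustness \cite{leblanc}. The test vector $(1,2,\dots,N)$ shows that its algebraic connectivity is $O(r^3/N^2)$. The spectral condition thus fails for $N\gg r^{3/2}$, whereas our bounds grow only polylogarithmically in $N$. Where the method of \cite{gaucher} applies, it is cheaper than ours and targets the unweighted average.

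\subsection{Time Complexity}

We count real numbers and arithmetic operations, and we precompute $\Gamma^\dagger$. Algorithm~\ref{alg:cons} produces $\z_i[k]$ after $(k+2)N$ rounds. Iteration $k$ of Algorithm~\ref{alg:opt} uses one local gradient and $O(NTS_k)$ rounds, where $T=O(q^2\log(2q))$ and $S_k=O(\log(Nd(k+1)))$. In Corollary~\ref{cor:convex}, that gradient is obtained from one local proximal step.

In both algorithms, a message contains at most $2qm=O(q^3N(N+d\log(2qd)))$ numbers. Each round requires one order statistic of the received values per entry, and each multiplication by $\Gamma$ or $\Gamma^\dagger$ takes $O(md)$ operations. Since $q<N$, all these costs are polynomial in $N$ and $d$, with exponents that do not depend on $F$ or $r$.

The polynomials and constants are large, and we make no claim of practical efficiency. Note also that Theorem~\ref{thm:main}(c) bounds the number of exceptional iterations, not the time of the last one.

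\section{Conclusion and Future Work}\label{sec:conclusion}

We showed that in high dimension, up to logarithmic factors, the best gradient error with which the regular agents of an $r$-robust network can agree on a weighted minimizer is $\zeta F/r$. This accuracy can be reached at polynomial cost on every such network, without knowledge of the topology, and with the weight spread over nearly $r$ regular agents.

The exact logarithmic factors remain open, as does the optimal error in function value for the nonsmooth class of Corollary~\ref{cor:convex}. It would also be useful to construct a good matrix explicitly, to shorten the messages to $O(d)$ numbers, and to remove the need for synchronous rounds and a known bound on the number of agents.

\appendix

\section{Proof of Proposition~\ref{prop:frame}}\label{app:frame}

Here $c$ and $C$ denote positive absolute constants. We use the following standard facts \cite{vershynin,blm}.
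\begin{enumerate}
\item[(i)] For $0<\nu\le1$, the unit ball of $\R^d$ has a $\nu$-net of size at most $(3/\nu)^d$. The unit sphere has a $\frac12$-net $Y$ of size at most $5^d$, and $\|\x\|\le2\max_{\y\in Y}\langle\x,\y\rangle$ for all $\x$.
\item[(ii)] With probability at least $1-2e^{-t^2}$, we have $\|\Gamma^T\Gamma/m-I\|\le C\max\{\theta,\theta^2\}$, where $\theta=(\sqrt d+t)/\sqrt m$.
\item[(iii)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
\item[(iv)] The sub-exponential norm of a product is at most the product of the sub-Gaussian norms of its two factors. For $0<t\le1$, the mean of $m$ independent copies of a variable with sub-exponential norm at most $K$ deviates from its expectation by more than $tK$ with probability at most $2e^{-cmt^2}$.
\end{enumerate}

Put $\Sigma=\Gamma^T\Gamma/m$. If $C_0$ is large, then by (ii), with probability at least $1-2e^{-cm/q^2}$,
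\begin{equation}\label{eq:cov}
 \|\Sigma-I\|\le1/(8q).
\end{equation}
This implies (G1), $\|\Sigma^{-1}\|\le2$ and $\sum_l\|\gam_l\|^2\le2md$.

Translating all the $\g_i$ by one vector leaves (G2) unchanged and translates both vectors in (G3) equally. Both conditions are also homogeneous, and they are immediate if $\diam(\g)=0$. It therefore suffices to prove them with $\diam(\g)$ replaced by $1$, for all families in the unit ball.

Fix such a family and a function $\Phi=\Phi_{O,b}$. Write $\St=\St_{O,b}$ and
\[
 M_{\g}(\gam)=\max_i|\langle\g_i,\gam\rangle|,\qquad
 Z(\g)=\Big(\sum_{l=1}^mM_{\g}(\gam_l)^2\Big)^{1/2},\qquad
 \h(\g)=\frac1m\sum_{l=1}^m\gam_l\Phi(\langle\g,\gam_l\rangle).
\]
We have $\E\exp(M_{\g}^2/4)\le\sqrt2N$. By Jensen's inequality and $N\ge4$, it follows that $\E M_{\g}^2\le5\sigma^2$ and that $M_{\g}$ has sub-Gaussian norm at most $C\sigma$. The quantity $Z(\g)$ is a $1$-Lipschitz function of the entries of $\Gamma$. Since $|\Phi(\langle\g,\gam\rangle)|\le M_{\g}(\gam)$, the variable $\langle\gam,\y\rangle\Phi(\langle\g,\gam\rangle)$ has sub-exponential norm at most $C\sigma$ for each $\y\in Y$. By (i), (iii) and (iv), the bounds
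\begin{equation}\label{eq:net}
 Z(\g)\le(\sqrt5+\tfrac12)\sigma\sqrt m,\qquad\|\h(\g)-\St(\g)\|\le\frac\sigma{4q}
\end{equation}
hold except with probability at most $3\cdot5^de^{-cm/q^2}$.

Label the regular agents $1,\dots,|\cR|$. The function $\Phi$ is determined by their induced subgraph, by $O$ and by $b$, so there are at most $N^22^{N^2+N}$ possibilities. Let $\nu=1/(24qd)$. There are at most $(72qd)^{Nd}$ families with entries in a fixed $\nu$-net as in (i). For large $C_0$, a union bound shows that with probability at least $1-2^{-N}$, \eqref{eq:cov} holds and \eqref{eq:net} holds for all these functions and families.

Assume this event. Given any $\g$ in the unit ball, choose a net family $\g'$ with $\|\g_i-\g_i'\|\le\nu$ for all $i$. Replacing $\g$ by $\g'$ changes $M_{\g}(\gam)$ and $\Phi(\langle\g,\gam\rangle)$ by at most $\nu\|\gam\|$. Hence
\[
 |Z(\g)-Z(\g')|\le\nu\sqrt{2md},\qquad\|\h(\g)-\h(\g')\|\le2\nu d,\qquad\|\St(\g)-\St(\g')\|\le\nu d .
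\]
It follows that $Z(\g)\le3\sigma\sqrt m$, which gives (G2) because $\osc(\langle\g,\gam\rangle)\le2M_{\g}(\gam)$. It also follows that $\|\h(\g)-\St(\g)\|\le3\sigma/(8q)$. Finally, $\|\St(\g)\|\le1$ by Lemma~\ref{lem:stein}, so the left side of (G3) is
\[
 \|\Sigma^{-1}\h(\g)-\St(\g)\|\le2\big(\|\h(\g)-\St(\g)\|+\|I-\Sigma\|\big)\le\sigma/q .
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:direction}}\label{app:direction}

The vectors $\w_{i,t}$ with $t\ge1$, and the vector $\bar\w_i$, are convex combinations of $\z_{i,0},\dots,\z_{i,T}$ with coefficients that do not depend on $i$. By Lemma~\ref{lem:select}, each of them is within $\delta$ of the convex set $\{\g_\lambda:\lambda\in\Lambda\}$, and differs between regular agents by at most $2^{-S_k}\delta$. This proves the first two claims.

Fix a regular agent and omit its index. Let $1\le t\le T$. For each $j\in\cR$ we have $\|\g_j\|\le\|\w_t\|+\delta+2\zeta$. Since $2^{-S_k}\le1/(16p)$, the score $a_j=-\langle\w_{j,t},\g_j\rangle$ differs from $-\langle\w_t,\g_j\rangle$ by at most
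\[
 \epsilon_t=\frac\delta{16p}\big(\|\w_t\|+\delta+2\zeta\big).
\]
In particular, $\osc(a)\le2\zeta\|\w_t\|+2\epsilon_t$. For the weights $\lambda$ given by Lemma~\ref{lem:select} in step $t$, we get
\[
 \langle\w_t,\g_\lambda\rangle\le\langle\w_t,\g_\pi\rangle+\frac{6\zeta}p\|\w_t\|+8\epsilon_t .
\]
Because $2\zeta\le p\delta/13$, we have $6\zeta/p\le\delta/4$ and $8\epsilon_t\le\frac12\delta\|\w_t\|+\delta^2$. Using $\|\z_t-\g_\lambda\|\le\delta$, we conclude that
\begin{equation}\label{eq:oracle}
 \langle\w_t,\g_\pi\rangle\ge\langle\w_t,\z_t\rangle-2\delta\|\w_t\|-\delta^2 .
\end{equation}

The update in Line~10 satisfies the identity
\[
 2\langle\w_t,\z_t\rangle-\|\w_t\|^2=(t+1)\|\w_{t+1}\|^2-t\|\w_t\|^2-\frac{\|\z_t-\w_t\|^2}{t+1}.
\]
Any two of the vectors $\w_1,\dots,\w_{T+1},\z_1,\dots,\z_T$ are at distance at most $E=2\zeta+2\delta$. In particular, $(T+1)\|\w_{T+1}\|^2-\|\w_1\|^2\ge2\|\w_{T+1}\|^2-\|\w_1\|^2\ge-2E^2$. Summing the identity gives
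\begin{equation}\label{eq:regret}
 \frac1T\sum_{t=1}^T\big(2\langle\w_t,\z_t\rangle-\|\w_t\|^2\big)\ge-\frac{E^2(2+\ln(T+1))}T\ge-2\delta^2 .
\end{equation}
The last step uses $E^2\le4.5\,p^2\delta^2$, $T=16p^2B$, and $2+\ln(T+1)\le7B$, which follows from $p<2^B$. Average \eqref{eq:oracle} over $t$, and apply \eqref{eq:regret} together with $2\delta\|\w_t\|\le\frac14\|\w_t\|^2+4\delta^2$. This yields
\[
 \langle\bar\w,\g_\pi\rangle\ge\frac1{4T}\sum_{t=1}^T\|\w_t\|^2-6\delta^2\ge\frac14\|\bar\w\|^2-6\delta^2 ,
\]
which is the third claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{The graph.} We use a variant of the de Bruijn graph. Let $M=2q+2\ell+4\le8q$. A node is a tuple $(a_1,\dots,a_\ell;s)$, where $a_1,\dots,a_\ell$ are distinct letters from $\{1,\dots,M\}$ and $s\in\{1,\dots,F\}$. Its in-neighbors are all the nodes
\[
 (a_2,\dots,a_\ell,b;s'),\qquad b\notin\{a_1,\dots,a_\ell\},\quad s'\in\{1,\dots,F\}.
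\]
Call $(b,s')$ the label of this in-neighbor. There are at most $FM^\ell$ nodes.

\emph{Robustness.} Suppose that $U_1$ and $U_2$ are nonempty and that neither is $r$-reachable. Pick a node in each. At least $(M-2\ell)F=2(q+2)F>2(r-1)$ labels are available at both nodes. At each of the two nodes, at most $r-1$ labels lead out of its set. Hence some common label leads to an in-neighbor in $U_1$ and to an in-neighbor in $U_2$. After $\ell$ such steps, the two nodes coincide. So $U_1\cap U_2\ne\emptyset$, and the graph is $r$-robust.

\emph{The faults.} For a letter $a$, let $\cA_a$ be the set of nodes that contain $a$. A node outside $\cA_a$ has exactly $F$ in-neighbors in $\cA_a$, namely those with $b=a$. So $\cA_a$ is $F$-local.

\emph{The functions.} Let $\bc_i$ have the entry $\zeta/\sqrt{2\ell}$ in the coordinates indexed by the letters of node $i$, and zeros elsewhere. Then $\|\bc_i-\bc_j\|\le\zeta$, and the first $M$ coordinates of each $\bc_i$ sum to $\zeta\sqrt{\ell/2}$.

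Consider an execution in which all nodes follow the algorithm, and let $\x$ be its limit. For each $a$, this is also an execution with Byzantine set $\cA_a$. Let $E$ be the maximum over $a$ of the distance from $\x$ to the convex hull of $\{\bc_i:i\notin\cA_a\}$. The $a$-th coordinate vanishes on this hull, so $|x^{(a)}|\le E$ for every $a\le M$. On each of these hulls, the first $M$ coordinates sum to $\zeta\sqrt{\ell/2}$. By the Cauchy--Schwarz inequality,
\[
 \zeta\sqrt{\ell/2}\le\sum_{a=1}^Mx^{(a)}+\sqrt M\,E\le(M+\sqrt M)E\le11qE .
\]
Therefore $E\ge\zeta\sqrt\ell/(16q)$, and the letter attaining $E$ gives the required execution. \qed

\end{document}
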